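# Semiparametric Efficient Estimation outside the Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semiparametric model has a finite-dimensional parameter of interest and a nuisance function. When the nuisance lies in a reproducing kernel Hilbert space (RKHS), kernel methods can give efficient estimators without a formula for the efficient score. We show that for smooth criteria a little more than half of this regularity suffices, for every bounded kernel.

We treat criteria that depend on the parameters through a finite-dimensional linear index. The expected criterion is strongly concave on a known region, the efficient information is nonsingular, and the score has $\nu>2$ derivatives. These derivatives and the least favorable direction have moments of all orders. Let $s,r\in(0,1]$ be the mean-square regularities of the nuisance and of that direction, the value 1 corresponding to the RKHS. Our estimator attains the efficient variance if $(1-1/\nu)(s+\min\{s,r\})>1$. It needs no preliminary convergence rate, eigenvalue decay rate or uniform approximation property. If $s+\min\{s,r\}<1$, uniform root-$n$ estimation is impossible for some kernel and some polynomial criterion. The estimator is a kernel gradient iteration in which the observations carry random complex weights.

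**Key Words:** Semiparametric model, semiparametric efficiency, reproducing kernel Hilbert space, bias correction, complex weights

## 1. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. observations, and let $(\theta_0,\eta_0)$ maximize an expected criterion $E[m(Z,\theta,\eta)]$. The vector $\theta\in\mathbb R^p$ is the target and the function $\eta$ is a nuisance. Partially linear least squares, logistic and Poisson regression are familiar cases.

Efficient estimation of $\theta$ rests on the efficient score, which is the score for $\theta$ minus the score for $\eta$ in a least favorable direction $f^*$. This direction often has no closed form. Imaizumi (n.d.) proposes to compute the efficient score by a kernel representation. Theorem 2 of that paper states asymptotic normality with the efficient variance $H_*^{-1}\Sigma^*H_*^{-1}$. It works with a nuisance and with directions in an RKHS, and it assumes two entropy conditions and an integral form for the score operator. It also needs an estimator of $\eta$ that converges faster than $n^{-1/4}$ when the remainder is quadratic.

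Later automatic methods for general criteria, such as that of van der Laan *et al.* (2025), also leave a remainder of second order in the nuisance errors. Higher-order influence functions overcome this obstacle for doubly robust functionals over Hölder classes (Robins *et al.* (2008), Liu *et al.* (2017)). Section 3.4 discusses their recent extensions.

This paper asks how much regularity is needed for an arbitrary bounded kernel and a nonlinear criterion. We measure the regularity of $\eta_0$ and $f^*$ by exponents $s$ and $r$ on the scale from $L_2$, at exponent 0, to the RKHS, at exponent 1. Put
$$\varsigma=s+\min\{s,r\}.$$
Under the index structure, concavity and moment conditions of Section 2, Theorem 1 gives an efficient estimator whenever $(1-1/\nu)\varsigma>1$, where $\nu$ is the smoothness of the score. The RKHS case $s=r=1$ is covered for every $\nu>2$. For infinitely smooth criteria the condition becomes $\varsigma>1$, which allows any $s=r>1/2$. Theorem 2 shows that the threshold $\varsigma=1$ cannot be lowered.

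The result uses only mean-square approximation. The nuisance may be discontinuous, and it need not be estimable at the rate $n^{-1/4}$ or in the supremum norm. The main device is a random weight $w$ with
$$E[w]=1,\qquad E[w^j]=0\quad\text{for all }j\ge2. \tag{1}$$
No real weight has these moments, but a bounded complex one does. Such weights cancel, in expectation, every term in which an observation interacts with itself.

Section 2 describes the model and the efficient variance. Section 3 presents the estimator and the theorems. Section 4 gives examples, and Section 5 concludes. All proofs are in the appendix.

## 2. Preliminary

### 2.1 Semiparametric model

Let $P$ be the law of $Z$, and let $X$ be a function of $Z$, possibly $Z$ itself. We write $x$ for the value of $X$ at $z$. Let $\mathcal H_k$ be a separable RKHS with a bounded kernel $k$, and put $\mathcal G=\mathbb R^p\times\mathcal H_k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider criteria
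$$m(Z,\theta,\eta)=\ell\big(Z,L_X(\theta,\eta)\big).$$
Here $L_x$ is a known linear map into $\mathbb R^q$ whose operator norm on $\mathcal G$ is bounded in $x$. Examples are $x_1^T\theta+\eta(x_2)$ with bounded $x_1$, and $(\theta,\eta(x_1),\eta(x_2))$. All maps are measurable, and regular conditional distributions are assumed to exist. We write $\dot\ell$ and $\ddot\ell$ for the gradient and Hessian in the index.

Let $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ refer to $L_2(P_X;\mathbb R^q)$. In this space, let $\mathcal U$ be the closure of $\{Lh:h\in\mathcal G\}$ and $\mathcal N$ the closure of $\{L(0,f):f\in\mathcal H_k\}$. The true index is $u_0=L(\theta_0,\eta_0)$. We require only $L(0,\eta_0)\in\mathcal N$, so $\eta_0$ may lie outside $\mathcal H_k$. The truth satisfies the first-order condition
$$E[\dot\ell(Z,u_0(X))^Tg(X)]=0\qquad(g\in\mathcal U). \tag{2}$$
The model need not be correctly specified.

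### 2.2 Conditions on the criterion

**Assumption 1.** *For a known function $c$ and a known $R>0$, we have $u_0(X)\in c(X)+[-R,R]^q$ almost surely.*

Put $K_x=c(x)+[-2R,2R]^q$. For $\nu>2$ let $J=\lceil\nu\rceil-1$. The $C^\nu$ norm bounds the derivatives of orders $0,\dots,J$ and the $(\nu-J)$-Hölder constants of those of order $J$.

**Assumption 2.** *For some $\nu>2$, the $C^\nu(K_x)$ norm of $\dot\ell(z,\cdot)$ is at most $F(z)$, where $\sup_xE[F(Z)^j\mid X=x]<\infty$ for every $j$.*

**Assumption 3.** *The matrix $W(x,u)=-E[\ddot\ell(Z,u)\mid X=x]$ has norm at most $c_1$ for $u\in K_x$. There is $c_0>0$ such that*
$$E[g(X)^TW(X,u(X))g(X)]\ge c_0\|g\|_2^2$$
*for all $g\in\mathcal U$ and all functions $u$ with $u(x)\in K_x$.*

For strictly concave generalized linear models with a bounded index, one takes $c=0$. For other criteria, $c$ can come from any preliminary estimator fitted on a separate sample of size $o(n)$. That estimator only has to be within a small fixed uniform distance of $u_0$. Indeed $W$ is Lipschitz in $u$, so for small $R$ the inequality at $u=u_0$ implies Assumption 3 with a smaller $c_0$.

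### 2.3 Semiparametric efficient estimation

Write $W_0(x)=W(x,u_0(x))$, and let $e_j\in\mathcal G$ be the $j$th coordinate vector of $\theta$. Project $Le_j$ onto $\mathcal N$ in the inner product $\langle g,W_0g'\rangle_2$. The projection is the least favorable direction, written $L(0,f_j^*)$. Let $\tilde L(x)$ be the $q\times p$ matrix whose columns are the residuals. The efficient score, its Hessian and its variance are
$$\tilde m(Z)=\tilde L(X)^T\dot\ell(Z,u_0(X)),\qquad H_*=E[\tilde L^TW_0\tilde L],\qquad \Sigma^*=E[\tilde m\tilde m^T].$$

**Assumption 4.** *$H_*$ is nonsingular, and $v=(v_1,\dots,v_p)=\tilde LH_*^{-1}$ has moments of all orders.*

By construction,
$$\langle v_j,W_0L(\theta,\eta)\rangle_2=\theta_j\qquad\text{whenever }L(0,\eta)\in\mathcal N. \tag{3}$$
Our goal is an estimator with influence function and variance
$$\psi=H_*^{-1}\tilde m,\qquad V=H_*^{-1}\Sigma^*H_*^{-1}.$$
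Following Imaizumi (n.d.), we call $V$ the efficient variance of the criterion. If $m$ is the log-likelihood of a correctly specified regular model, then $\Sigma^*=H_*$ and $V$ is the semiparametric information bound (van der Vaart (2000), Chapter 25).

## 3. Proposed method

### 3.1 Kernel representation

For $g\in\mathcal U$, define the approximation error
$$\mathfrak a(g,\lambda)=\inf_{h\in\mathcal G}\big\{\|Lh-g\|_2^2+\lambda\|h\|^2\big\}.$$

**Assumption 5.** *There are $s,r\in(0,1]$ and $C<\infty$ such that $\mathfrak a(u_0,\lambda)\le C\lambda^s$ and $\mathfrak a(v_j,\lambda)\le C\lambda^r$ for all $j$ and all $\lambda\in(0,1]$.*

This is the usual interpolation condition of kernel learning (Smale and Zhou (2003)). It holds with $s=1$ if $\eta_0\in\mathcal H_k$, and with $r=1$ if every $f_j^*\in\mathcal H_k$.

A kernel approximation of $u_0$ may leave $K_x$ by a large amount, so we clip the index. Fix a smooth $\sigma_0:\mathbb R\to[-2R,2R]$ that is the identity on $[-R,R]$, satisfies $0\le\sigma_0'\le1$, and has bounded derivatives of every order. Apply it coordinatewise. For a fixed step size $0<\gamma\le c_0/c_1^2$, set
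$$\sigma(x,u)=c(x)+\sigma_0(u-c(x)),\qquad \chi(x,u)=u-\sigma(x,u),\qquad \phi(z,u)=\gamma\,\dot\ell(z,\sigma(x,u)).$$
Thus $\phi$ is a clipped score, and $\chi$ measures the overshoot and vanishes at $u_0$. We usually omit the arguments $x$ and $z$.

For $f=\phi$ or $\chi$, we extend $f$ to complex indices by the standard almost analytic formula
$$f^{\mathbb C}(u+\mathrm iu')=\sum_{j=0}^J\frac{\mathrm i^j}{j!}D^jf(u)[u',\dots,u'].$$
The map $L_x$ and its adjoint $L_x^*$ are extended complex-linearly. For a measure $\pi$ we abbreviate $\pi L^*f=\int L_x^*f(z)\,d\pi(z)$.

### 3.2 Estimation

Let $\lambda=n^{-\kappa}$ and $T=\lceil\log^2n\rceil$. There are four steps.

**(i) Split the sample.** Set aside $2T+1$ auxiliary blocks of size $n_0=\lfloor n/T^2\rfloor$, with empirical measures $P_0,\dots,P_{2T}$. Label the remaining observations $Z_1,\dots,Z_N$, so that $N/n\to1$. Put $Q=(P_0L^*L+\lambda I)^{-1}$.

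**(ii) Draw weights.** Let $w_i=2e^{\mathrm i\vartheta_i}$, where the $\vartheta_i$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. These weights satisfy (1). Put $\hat\mu=N^{-1}\sum_{i\le N}w_i\delta_{Z_i}$.

**(iii) Iterate.** Starting from $\hat\xi_0=0$, compute for $t=1,\dots,2T$
$$\hat\xi_t=\hat\xi_{t-1}+Q\big\{\hat\mu L^*\phi^{\mathbb C}(L\hat\xi_{t-1})-\zeta_t-\lambda\hat\xi_{t-1}\big\}, \tag{4}$$
where
$$\zeta_t=\begin{cases}P_tL^*\chi^{\mathbb C}(L\hat\xi_{t-1}),&t\le T,\\[2pt] \zeta_{t-1}+P_tL^*\{\chi^{\mathbb C}(L\hat\xi_{t-1})-\chi^{\mathbb C}(L\hat\xi_{t-2})\},&t>T.\end{cases}$$

**(iv) Average.** Repeat (ii) and (iii) with $B$ independent draws of the weights. Let $\hat\theta^{(b)}\in\mathbb C^p$ be the $\theta$-component of $\hat\xi_{2T}$ in draw $b$. Define
$$\hat\theta^*=\frac1B\sum_{b=1}^B\operatorname{Re}\hat\theta^{(b)},\qquad \hat V=\frac N{2B}\sum_{b=1}^B(\operatorname{Im}\hat\theta^{(b)})(\operatorname{Im}\hat\theta^{(b)})^T.$$

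Every iterate lies in the span of the ranges of $L_{X_1}^*,\dots,L_{X_n}^*$, so the computation can be carried out with the Gram matrix. The direction $f^*$ is never estimated.

### 3.3 Theory underlying the method

**Theorem 1.** *Suppose Assumptions 1–5 hold and $(1-1/\nu)\varsigma>1$, where $\varsigma=s+\min\{s,r\}$. Choose*
$$1/\varsigma<\kappa<1-1/\nu,$$
*and let $B\to\infty$ with $B\le n$. Then*
$$\sqrt n(\hat\theta^*-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_P(1)\ \rightsquigarrow\ N\big(0,H_*^{-1}\Sigma^*H_*^{-1}\big),$$
*and $\hat V\to V$ in probability. Moreover, $\sqrt n(\hat\theta^*-\theta_0)$ is asymptotically bounded in probability, uniformly over all laws that satisfy the assumptions with the same constants. The center $c$ may depend on $n$ if those constants do not.*

The proof compares (4) with the real iteration in which $\hat\mu$ is replaced by $P$. That iteration has bias of order about $\lambda^{\varsigma/2}$ in $\theta$. We then pass from $P$ to $\hat\mu$ one observation at a time. By (1), the fitted function moves almost as a martingale. It therefore stays close to the real iteration at every sample point, although neither need be uniformly close to $u_0$.

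If Assumption 2 holds for all $\nu$, Theorem 1 covers the whole region $\varsigma>1$. Apart from its boundary, this region cannot be enlarged.

**Theorem 2.** *Let $s,r\in(0,1]$ satisfy $\varsigma<1$. There are a bounded kernel, a polynomial criterion, and a class $\mathcal P$ of laws satisfying Assumptions 1–5 with common constants for each $\nu$, such that for some $c'>0$ and all $n$,*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P}P\big(|\hat\theta-\theta_0(P)|\ge c'n^{-\varsigma/(1+\varsigma)}\big)\ge\frac14.$$
*In particular, no estimator is uniformly root-$n$ consistent on $\mathcal P$.*

### 3.4 Relation with existing methods

Compared with Theorem 2 of Imaizumi (n.d.), Theorem 1 removes RKHS membership, the preliminary rate, the entropy conditions and the integral form of the score operator. In exchange, it requires the index form, concavity on a region, more derivatives and more moments. The two sets of hypotheses are therefore not nested.

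First-order kernel debiasing is studied by Singh (2021) and Cho *et al.* (2024), and general M-estimands by van der Laan *et al.* (2025). For linear functionals of a regression, Hirshberg and Wager (2021) and Gu *et al.* (2026) dispense with regularity of the Riesz representer when the regression class is small enough. Our concern is the rougher regime in which a squared nuisance error is not negligible.

In that regime, Robins *et al.* (2008) and Liu *et al.* (2017) estimate doubly robust functionals efficiently when two Hölder exponents sum to more than $d/2$. Higher-order estimators have since been developed for general treatment models (Zhang *et al.* (2026)) and for nonlinear functionals of a regression (arXiv:2612.28523). Bonhomme *et al.* (2026) and Chetverikov *et al.* (2026) construct moment functions that are orthogonal to any order. Lin *et al.* (2024) justify the jackknife for Z-estimators in dimension up to about $n^{2/3}$. The exponent $1-1/\nu$ is familiar from the estimation of smooth functionals (Koltchinskii and Zhilova (2021), Chang and Kuchibhotla (2026)). To our knowledge, none of these works reaches the threshold $\varsigma=1$ for nonlinear M-estimation with an arbitrary bounded kernel under mean-square approximation alone.

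Several ingredients are borrowed.

- Complex noise is used to cancel measurement-error bias by Stefanski and Cook (1995) and Novick and Stefanski (2002). Preservation of martingales by holomorphic maps underlies the conformal martingales of Getoor and Sharpe (1972).
- Combining a clipped score with the overshoot is a smooth version of the normal map of Robinson (1992).
- The second formula for $\zeta_t$ is the recursive gradient estimator of Nguyen *et al.* (2017).
- Theorem 2 adapts the comparison of two mixtures in Robins *et al.* (2009).

## 4. Examples

### 4.1 Generalized partially linear model

Let $\ell(z,u)=yu-\mathcal K(u)$ and $L_x(\theta,\eta)=x_1^T\theta+\eta(x_2)$, where $\mathcal K$ is smooth and $\mathcal K''>0$. Assume the following.

- $E[Y\mid X]=\mathcal K'(u_0(X))$, and every conditional moment of $|Y|$ is bounded.
- $X_1$ is bounded, $|u_0|\le R$ for a known $R$, and $E[\operatorname{Var}(X_1\mid X_2)]$ is nonsingular.
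- $X_2$ has a bounded density on $\mathbb R^d$.

Here $W_0=\mathcal K''(u_0)$ and $f^*=E[W_0X_1\mid X_2]/E[W_0\mid X_2]$.

Let $\mathcal W^\alpha$ consist of the functions whose Fourier transform satisfies $\int\Omega(y)^\alpha|\hat g(y)|^2dy<\infty$. For the Sobolev scale take $\Omega(y)=1+|y|^2$ and $d_*=d$. For dominating mixed smoothness take $\Omega(y)=\prod_j(1+y_j^2)$ and $d_*=1$.

**Corollary 1.** *In this model, suppose that $\eta_0$ agrees almost surely with a member of $\mathcal W^\alpha$, and each $f_j^*$ with a member of $\mathcal W^\beta$, where $\alpha,\beta>0$ and*
$$\alpha+\min\{\alpha,\beta\}>d_*/2.$$
*Take $\mathcal H_k=\mathcal W^t$ with $d_*/2<t<\alpha+\min\{\alpha,\beta\}$. Then Theorem 1 applies for all sufficiently large $\nu$.*

In particular, mixed smoothness above $1/4$ suffices in every dimension. The design density need not be smooth or bounded away from zero. If $\eta_0$ is a step function on finitely many bounded axis-parallel rectangles, it has every mixed smoothness below $1/2$, and any $\beta>0$ suffices.

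### 4.2 A model with many strata

Let $X$ be a positive integer, $k(x,x')=1\{x=x'\}$, and $U,Y\in\{-1,1\}$. Consider
$$m(Z,\theta,\eta)=-\tfrac12\big\{Y-\theta-U\eta(X)-\eta(X)^2\big\}^2, \tag{5}$$
with index $(\theta,\eta(X))$. Each stratum has its own nuisance parameter, and Assumption 5 limits the size of the effects in rare strata. The class in Theorem 2 is built from this model.

## 5. Conclusion

For smooth index criteria satisfying our concavity and moment conditions, efficient estimation is possible with every bounded kernel once $s+\min\{s,r\}>1$. No such general statement holds below this threshold. We have not settled the boundary case or the best dependence on a finite $\nu$. The results are asymptotic, and we have not studied finite-sample performance.

## Appendix. Proofs

### A.1 Notation and a concentration bound

Constants $C$ depend only on $p$, $q$, the bound on $L_x$, the constants in the assumptions and the fixed tuning choices. We take $n$ large and $F\ge1$. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

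By the moment assumptions, there is a deterministic $\Lambda=n^{o(1)}$ with $\Lambda\ge T$ such that $\{F(Z)+|v(X)|\le\Lambda\}$ is overwhelming. We write $A\lesssim A'$ for $A\le\Lambda^CA'$. Put
$$\tau=(n\lambda)^{-1/2},\qquad \epsilon=n^\delta\tau.$$
Since $\nu(1-\kappa)>1$, we can fix $\delta>0$ so that $\epsilon^\nu\le n^{-1/2-\delta}$. A quantity that is $\lesssim\epsilon$ tends to zero, and a quantity that is $\lesssim\tau$ is $o(\epsilon)$.

Let $\Gamma=PL^*L$ and $\Gamma_\lambda=\Gamma+\lambda I$. On the complexification of $\mathcal G$ define
$$\|h\|_\lambda=\|\Gamma_\lambda^{1/2}h\|,\qquad \|y\|_*=\|\Gamma_\lambda^{-1/2}y\|,\qquad \|A\|_\diamond=\|\Gamma_\lambda^{-1/2}A\Gamma_\lambda^{-1/2}\|.$$
Then $\|h\|_\lambda^2=\|Lh\|_2^2+\lambda\|h\|^2$ and $|L_xh|\le C\lambda^{-1/2}\|h\|_\lambda$. For a complex measure $\pi$, a vector function $f$ and a matrix function $\Xi$, the Cauchy–Schwarz inequality gives
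$$\|\pi L^*f\|_*\le\big\||\pi|L^*L\big\|_\diamond^{1/2}\|f\|_{L_2(|\pi|)},\qquad \|\pi L^*\Xi L\|_\diamond\le\|\Xi\|_{L_\infty(|\pi|)}\big\||\pi|L^*L\big\|_\diamond. \tag{6}$$
By (3), $e_j=PL^*W_0v_j$. Hence $\|e_j\|_*\le C$ and $\|\Gamma\|\ge1/C$.

**Lemma 1.** *Let $(Z_i,\Xi_i)$, $i\le n'\le n^8$, be i.i.d., with $Z_i\sim P$ and complex matrices $|\Xi_i|\le CF(Z_i)$. On an overwhelming event,*
$$\Big\|\sum_i\big(L_{X_i}^*\Xi_iL_{X_i}-E[L_{X_i}^*\Xi_iL_{X_i}]\big)\Big\|_\diamond\lesssim(n'/\lambda)^{1/2}+1/\lambda.$$

*Proof.* We use the following Bernstein inequality (Tropp (2015), Theorem 7.7.1; see Minsker (2017) for the passage to Hilbert space). Let $Y_i$ be independent centered self-adjoint operators with $\|Y_i\|\le U$ and $\sum EY_i^2\preceq S$. For $y\ge\|S\|^{1/2}+U/3$,
$$P\Big(\big\|\textstyle\sum Y_i\big\|>y\Big)\le\dfrac{8\operatorname{tr}S}{\|S\|}\exp\Big(-\dfrac{y^2/2}{\|S\|+Uy/3}\Big).$$

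Replace $\Xi_i$ by zero when $F(Z_i)>\Lambda$. This leaves the summands unchanged on an overwhelming event, and changes their means by less than any power of $1/n$. Split $\Xi_i$ into Hermitian and anti-Hermitian parts. After normalization by $\Gamma_\lambda^{-1/2}$, we may take $U=C\Lambda/\lambda$ and $S=Cn'\Lambda^2\lambda^{-1}\Gamma\Gamma_\lambda^{-1}$. The operator $\Gamma\Gamma_\lambda^{-1}$ has trace at most $C/\lambda$ and norm in $[1/2,1]$. Take $y=\Lambda(\|S\|^{1/2}+U)$. ∎

### A.2 The reference iteration

Let $\bar\xi_t$ and $\bar\zeta_t$ be the real sequences obtained from (4) with $P$ in place of $\hat\mu$. Put $\bar u_t=L\bar\xi_t$, and let $\bar\theta$ be the $\theta$-component of $\bar\xi_{2T}$. Note that $\bar\xi_t$ depends only on blocks $0,\dots,t$.

Let $\Psi(x,u)=E[\phi(Z,u)\mid X=x]-\chi(x,u)$. Its first and second derivatives in $u$ are bounded, and $PL^*\Psi(u_0)=0$ by (2). For any function $u$, define the matrix function
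$$A_u=I+\Psi'(u)=\{I-\gamma W(\sigma(u))\}\sigma'(u).$$
In particular $A_{u_0}=I-\gamma W_0$. Assumption 3 and $|\sigma'|\le1$ give, for $g\in\mathcal U$,
$$\|A_u^Tg\|_2^2\le(1-2\gamma c_0+\gamma^2c_1^2)\|g\|_2^2\le\rho^2\|g\|_2^2,\qquad \rho=(1-\gamma c_0)^{1/2}<1. \tag{7}$$

**Lemma 2.** *There is an event $\mathcal E$, determined by the auxiliary blocks and of probability at least $1-C/\Lambda$, on which the following hold.*

(a) *$\|(P_t-P)L^*L\|_\diamond\lesssim\tau$ for all $t$, and $\|(P_t-P)L^*\chi'(\bar u_{t'})L\|_\diamond\lesssim\tau$ for all $t'<t$.*

(b) *$\|\bar u_t-u_0\|_2\le C\lambda^{s/2}$ for $t\ge T-1$.*

(c) *$|\bar\theta-\theta_0|\lesssim\lambda^{\varsigma/2}+\lambda^{s/2}n^{-1/2}$, and hence $|\bar\theta-\theta_0|=o(n^{-1/2})$.*

*Proof.* Part (a) follows from Lemma 1, applied conditionally on the earlier blocks.

Put $a=\lambda^{s/2}$ and $b=\lambda^{r/2}$, and let $v_j^\circ=v_j1\{|v|\le\Lambda\}$. Then $\|v_j^\circ-v_j\|_2\le b$. By Assumption 5, there are $h_0,h_j\in\mathcal G$ with
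$$\|Lh_0-u_0\|_2+\sqrt\lambda\|h_0\|\le Ca,\qquad \|Lh_j-v_j^\circ\|_2+\sqrt\lambda\|h_j\|\le Cb.$$

Let $f_t=\chi(\bar u_{t-1})$ for $t\le T$, and $f_t=\chi(\bar u_{t-1})-\chi(\bar u_{t-2})$ for $t>T$. Put $N_t=(P_t-P)L^*f_t$. Given the earlier blocks,
$$E\|N_t\|_*^2\le \frac{C\|f_t\|_2^2}{n_0\lambda},\qquad E|\langle N_t,h_j\rangle|\le(\Lambda n_0^{-1/2}+Cb)\|f_t\|_2.$$
For the second bound, split $Lh_j$ into $v_j^\circ$ and $Lh_j-v_j^\circ$. Use the variance for the first part and Cauchy–Schwarz for the second. Markov's inequality with a factor $\Lambda^2$ and a union bound allow us to include in $\mathcal E$ the inequalities
$$\|N_t\|_*\lesssim\tau\|f_t\|_2,\qquad |\langle N_t,h_j\rangle|\lesssim(n^{-1/2}+b)\|f_t\|_2. \tag{8}$$

Let $\mathcal F(\xi)=PL^*\Psi(L\xi)-\lambda\xi$. By (7), integrated along segments, $\xi\mapsto\xi+\Gamma_\lambda^{-1}\mathcal F(\xi)$ is a $\rho$-contraction in $\|\cdot\|_\lambda$. By (a), $Q\Gamma_\lambda-I$ has norm $\lesssim\tau$ for $\|\cdot\|_\lambda$. Thus $\mathcal T(\xi)=\xi+Q\mathcal F(\xi)$ is a $(\rho+o(1))$-contraction. Also $\|\mathcal F(h_0)\|_*\le Ca$. The reference iteration is
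$$\bar\xi_t=\mathcal T(\bar\xi_{t-1})-QE_t,\qquad E_t=N_t\ \ (t\le T),\qquad E_t=N_T+\dots+N_t\ \ (t>T).$$

Fix $\rho_1\in(\rho,1)$. The map $\chi$ is 1-Lipschitz and vanishes at $u_0$. For $t\le T$, (8) therefore gives
$$\|\bar\xi_t-h_0\|_\lambda\le\rho_1\|\bar\xi_{t-1}-h_0\|_\lambda+Ca.$$
Since $\|h_0\|_\lambda\le C$ and $\rho_1^T$ is smaller than any power of $1/n$, the left side is at most $Ca$ at $t=T-1$ and $t=T$. For $t>T$, subtracting consecutive equations gives
$$\|\bar\xi_t-\bar\xi_{t-1}\|_\lambda\le\rho_1\|\bar\xi_{t-1}-\bar\xi_{t-2}\|_\lambda.$$
Hence $\|\bar\xi_t-h_0\|_\lambda\le Ca$ for all $t\ge T-1$, which proves (b). We also obtain
$$\sum_{t\ge T}\|f_t\|_2\le Ca,\qquad \|\mathcal F(\bar\xi_{2T-1})-E_{2T}\|_*\le C\|\bar\xi_{2T}-\bar\xi_{2T-1}\|_\lambda\le C\rho_1^T.$$

Put $\xi=\bar\xi_{2T-1}$ and $\Delta=L\xi-u_0$. The last display and (8) give $|\langle\mathcal F(\xi),h_j\rangle|\lesssim a(n^{-1/2}+b)$. On the other hand, $\lambda|\langle\xi,h_j\rangle|\le Cab$, so
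$$\begin{aligned}\langle\mathcal F(\xi),h_j\rangle&=\langle\Psi(u_0+\Delta)-\Psi(u_0),v_j^\circ\rangle_2+O(ab)\\&=-\gamma\langle W_0\Delta,v_j\rangle_2+O(\Lambda a^2+ab).\end{aligned}$$
By (3), the last inner product is the error in the $j$th coordinate of the $\theta$-component of $\xi$. That component differs from $\bar\theta$ by $O(\rho_1^T)$. This proves (c), since $\kappa\varsigma>1$. ∎

From now on we condition on auxiliary blocks in $\mathcal E$. For $1\le t'\le t$ define
$$\mathcal A_t=\Gamma_\lambda^{-1}PL^*A_{\bar u_t}L,\qquad \bar G_{t,t'}=\mathcal A_{t-1}\cdots\mathcal A_{t'}\Gamma_\lambda^{-1},$$
where an empty product is the identity. By (7), $\mathcal A_t$ has norm at most $\rho$ for $\|\cdot\|_\lambda$. Let $\bar\psi(z)$ be the $\theta$-component of $\sum_{t=1}^{2T}\bar G_{2T,t}L_x^*\phi(z,\bar u_{t-1}(x))$.

**Lemma 3.** *On $\mathcal E$, $\|\bar\psi\|_{L_2(P)}\le C$. For fixed $P$, $\|\bar\psi-\psi\|_{L_2(P)}\to0$ uniformly on $\mathcal E$.*

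*Proof.* Regard $L$ as a bounded operator from $\mathcal G$ to $L_2$, with adjoint $L^\dagger=PL^*$. The operators
$$S_\lambda=L\Gamma_\lambda^{-1}L^\dagger=LL^\dagger(LL^\dagger+\lambda I)^{-1}$$
are contractions with range in $\mathcal U$. By the spectral theorem, they converge strongly to the orthogonal projection $\Pi$ onto $\mathcal U$.

We have $\bar\psi_j=\sum_tg_t^T\phi(\bar u_{t-1})$ with $g_t=L\bar G_{2T,t}^*e_j$. These functions satisfy
$$g_{2T}=S_\lambda W_0v_j,\qquad g_t=S_\lambda A_{\bar u_t}^Tg_{t+1}.$$
By (7), $\|g_t\|_2\le C\rho^{2T-t}$. Together with $E[F^2\mid X]\le C$, this proves the first claim.

For fixed $g\in L_2$ and $t\ge T-1$, Lemma 2(b) gives $\|g\min\{1,|\bar u_t-u_0|\}\|_2\to0$ uniformly on $\mathcal E$. Up to a constant, this quantity bounds both $\|(A_{\bar u_t}-A_{u_0})^Tg\|_2$ and $\|g^T\{\phi(\bar u_t)-\phi(u_0)\}\|_{L_2(P)}$. By induction on $i$,
$$g_{2T-i}\to(I-\gamma\Pi W_0)^i\,\Pi W_0v_j\quad\text{in }L_2.$$
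These limits sum to $v_j/\gamma$, because $I-\gamma\Pi W_0$ has norm at most $\rho$ on $\mathcal U$. The geometric bound allows termwise passage to the limit. Therefore $\bar\psi_j\to\gamma^{-1}v_j^T\phi(u_0)=\psi_j$. ∎

### A.3 A polynomial iteration on a finite set

To obtain pointwise bounds without an entropy condition, we sample through a finite pool. Draw $n^8$ independent points from $P$, and let $P_*$ be their empirical measure. Then draw $Z_1,\dots,Z_N$ from the pool with replacement. Conditionally on no label being repeated, these observations are i.i.d. from $P$. Hence the probability of any event concerning $(Z_i,w_i)_{i\le N}$ changes by at most $n^{-6}$.

With probability $1-O(n^{-4})$, every point of the pool has $F\le\Lambda$ and, for all $t$,
$$\|(P_*-P)L^*L\|_\diamond+\|(P_*-P)L^*\phi'(\bar u_t)L\|_\diamond\lesssim\tau,\qquad \|(P_*-P)L^*\phi(\bar u_t)\|_*\le n^{-1}. \tag{9}$$
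The first bound is Lemma 1. The second is Chebyshev's inequality, since the second moment is at most $C/(n^8\lambda)$. Fix such a pool.

Let $\|h\|_\infty$ be the maximum of $|L_xh|$ over the pool and the auxiliary blocks. Call a complex measure $\mu$ on the pool *regular* if its total variation is at most 3 and
$$\big\||\mu|L^*L\big\|_\diamond\le4,\qquad \max_t\|(\mu-P)L^*\phi'(\bar u_t)L\|_\diamond\le\epsilon.$$
In particular $P_*$ is regular.

Let $\phi_t(z,\cdot)$ and $\chi_t(x,\cdot)$ be the Taylor polynomials of degree $J$ of $\phi$ and $\chi$ at $\bar u_t(x)$. Define $\pi_{t,t-1}=P_t$, and $\pi_{t,t'}=P_{t'+1}-P_{t'+2}$ for $T-1\le t'\le t-2$. All other $\pi_{t,t'}$ are zero. With this notation $\zeta_t=\sum_{t'<t}\pi_{t,t'}L^*\chi^{\mathbb C}(L\hat\xi_{t'})$.

A *trajectory* for $\mu$ with forcing $(y_t)$ is the sequence given by $\xi_0=0$ and
$$\xi_t=\xi_{t-1}+Q\Big\{\mu L^*\phi_{t-1}(L\xi_{t-1})-\sum_{t'<t}\pi_{t,t'}L^*\chi_{t'}(L\xi_{t'})-\lambda\xi_{t-1}+y_t\Big\}. \tag{10}$$
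Write $\xi_t(\mu)$ for the trajectory without forcing. It is a polynomial in the masses of $\mu$, with no complex conjugates. Put $\operatorname{rad}(\mu)=\max_t\|\xi_t(\mu)-\bar\xi_t\|_\infty$.

**Lemma 4.** *Let $\mu$ be regular, and let $\xi,\xi'$ be trajectories for $\mu$ with forcings $y,y'$. Distances from $\bar\xi$ are measured in $\|\cdot\|_\infty$.*

(a) *If both are within $3\epsilon$ of $\bar\xi$ before time $t$, then $\|\xi_t'-\xi_t\|_\lambda\le C\max_{t'\le t}\|y'_{t'}-y_{t'}\|_*$.*

(b) *Suppose that one of them is always within $2\epsilon$ of $\bar\xi$. Suppose also that $\|y_t'-y_t\|_*\lesssim n^{-1/2}$ whenever the hypothesis of (a) holds at $t$. Then that hypothesis holds at every $t$.*

(c) *If $\operatorname{rad}(\mu)\le2\epsilon$, the linearization of (10) at $\xi(\mu)$ has solution $\sum_{t'\le t}G_{t,t'}y_{t'}$, where $\|(G_{t,t'}-\bar G_{t,t'})y\|_\lambda\lesssim\epsilon\|y\|_*$ for all $y$.*

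*Proof.* Subtract the two recursions. Write the differences of $\phi_{t'}$ and $\chi_{t'}$ by means of Jacobians averaged along segments. At every point involved, these Jacobians differ from $\phi'(\bar u_{t'})$ and $\chi'(\bar u_{t'})$ by $\lesssim\epsilon$.

By (6), regularity and Lemma 2(a), we may make the following replacements at a total cost $\lesssim\epsilon$ in operator norm. The Jacobians are replaced by their reference values. The measures $\mu$ and $\pi_{t,t-1}$ are replaced by $P$, the other $\pi_{t,t'}$ by zero, and $Q$ by $\Gamma_\lambda^{-1}$. Thus $d_t=\xi_t'-\xi_t$ satisfies
$$d_t=\mathcal A_{t-1}d_{t-1}+\sum_{t'<t}\mathcal R_{t,t'}d_{t'}+Q(y_t'-y_t),\qquad \sum_{t'<t}\|\mathcal R_{t,t'}\|\lesssim\epsilon,$$
with operator norms taken for $\|\cdot\|_\lambda$.

On sequences with the norm $\max_t\|d_t\|_\lambda$, the first term has norm at most $\rho$ and the second has norm $\lesssim\epsilon$. A Neumann series gives (a). The same calculation with the Jacobians at $\xi(\mu)$, followed by the resolvent identity, gives (c). For (b), argue by induction on $t$. Part (a) gives $\|d_t\|_\infty\lesssim\lambda^{-1/2}n^{-1/2}=\tau$ uniformly in $t$, and this bound is $o(\epsilon)$. ∎

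The next lemma controls the effect of one observation. Its mean-square bound takes the place of a localization assumption on the kernel.

**Lemma 5.** *Let $\mu$ be regular with $\operatorname{rad}(\mu)\le2\epsilon$. For $z$ in the pool, write*
$$\xi_t(\mu+\omega\delta_z)-\xi_t(\mu)=\omega D_t(z)+R_t(\omega,z),$$
*where the polynomial $R_t(\cdot,z)$ has only terms of degree at least two. For $|\omega|\le2/N$ and $\|y\|_*\le1$, the following hold.*

(a) *$\|\omega D_t(z)\|_\lambda+\|R_t(\omega,z)\|_\lambda\lesssim\tau n^{-1/2}$.*

(b) *$\|\langle y,D_t\rangle\|_{L_2(P_*)}\lesssim1$ and $\|\langle y,R_t(\omega,\cdot)\rangle\|_{L_2(P_*)}\lesssim\tau^2/n$.*

(c) *$\|\xi_t(\mu+\omega P_*)-\xi_t(\mu)\|_\lambda\lesssim n^{-1}$, and this difference equals $\omega P_*D_t$ up to an error $\lesssim\tau n^{-3/2}$ in $\|\cdot\|_\lambda$.*

*Proof.* Differentiating (10) gives
$$D_t(z)=\sum_{t'\le t}G_{t,t'}L_x^*\phi_{t'-1}\big(z,L_x\xi_{t'-1}(\mu)\big). \tag{11}$$
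Within $3\epsilon$ of the reference we have $|\phi_t|\lesssim1$. Adding $\omega\delta_z$ to $\mu$ therefore amounts to a forcing of size $\lesssim\lambda^{-1/2}/n=\tau n^{-1/2}$. Lemma 4 proves (a). It also shows that $d_t^z=\xi_t(\mu+\omega\delta_z)-\xi_t(\mu)$ satisfies $\|d_t^z\|_\infty\lesssim\tau^2$.

For (b), let $\varpi$ be the measure that $|\mu|+\sum_tP_t$ induces on the covariates, and put $H(x)=\sum_{t'\le t}|L_xG_{t,t'}^*y|$. Since $\|G_{t,t'}^*y\|_\lambda\le C$, the norms of $H$ in $L_2(P_*)$ and $L_2(\varpi)$ are $\lesssim1$. By (11), $|\langle y,D_t(z)\rangle|\lesssim H(x)$, which gives the first bound.

The sequence $R_t(\omega,z)$ solves the linearized recursion with two forcing terms. One is $\omega L_x^*$ times the change in $\phi_{t-1}(z,\cdot)$ between the two trajectories. The other consists of the second-order Taylor remainders of the polynomials, integrated against $\mu$ and the $\pi_{t,t'}$. Put $\mathsf K(x',z)=\sum_t|L_{x'}d_t^z|^2$. Then
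$$|\langle y,R_t(\omega,z)\rangle|\lesssim\frac{\tau^2}nH(x)+\int H(x')\mathsf K(x',z)\,d\varpi(x').$$
Let $\beta$ be the supremum of $\|\langle y,d_t^z\rangle\|_{L_2(P_*)}$ over $t$ and $\|y\|_*\le1$. It is finite, and
$$\sup_z\int\mathsf K(x',z)\,d\varpi(x')\lesssim\frac{\tau^2}n,\qquad \sup_{x'}\int\mathsf K(x',z)\,dP_*(z)\lesssim\frac{\beta^2}\lambda.$$
By the Schur test, the operator with kernel $\mathsf K$ from $L_2(\varpi)$ to $L_2(P_*)$ has norm at most the geometric mean of these two suprema, which is $\lesssim\tau^2\beta$. Hence
$$\|\langle y,R_t(\omega,\cdot)\rangle\|_{L_2(P_*)}\lesssim\tau^2(n^{-1}+\beta).$$
It follows that $\beta\lesssim n^{-1}+\tau^2\beta$, and so $\beta\lesssim n^{-1}$. This proves (b).

For (c), adding $\omega P_*$ is a forcing of size $\lesssim n^{-1}$, by (6). By Lemma 4, the resulting difference $d_t$ has $\|d_t\|_\lambda\lesssim n^{-1}$. The two forcing terms for its remainder have sizes $\lesssim n^{-1}\max_t\|d_t\|_\lambda$ and $\lesssim\max_t\|d_t\|_\infty\|d_t\|_\lambda$. Both are $\lesssim\lambda^{-1/2}n^{-2}=\tau n^{-3/2}$. ∎

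### A.4 The martingale argument

**Proposition 1.** *Conditionally on auxiliary blocks in $\mathcal E$, with probability $1-O(n^{-4})$,*
$$\Big|\hat\theta^{(1)}-\bar\theta-\frac1N\sum_{i=1}^N\{w_i\bar\psi(Z_i)-P\bar\psi\}\Big|\lesssim\epsilon n^{-1/2}.$$

*Proof.* The asserted event does not involve the pool, so we may sample through the pool. Define
$$\mu_i=\frac1N\sum_{j\le i}w_j\delta_{Z_j}+\frac{N-i}NP_*,\qquad \mu_i^-=\mu_{i-1}-\frac1NP_*.$$
Thus $\mu_0=P_*$ and $\mu_N=\hat\mu$. Apply Lemma 1 to all partial sums, with $\Xi=w\phi'(\bar u_t)$ and with $\Xi=I$, and transfer the resulting event to sampling through the pool. Together with (9), this shows that all $\mu_i$ and $\mu_i^-$ are regular with probability $1-O(n^{-4})$.

*The starting point.* The reference is a trajectory for $P_*$ with forcing $(P-P_*)L^*\phi(\bar u_{t-1})$. By (9) and Lemma 4,
$$\max_t\|\xi_t(\mu_0)-\bar\xi_t\|_\lambda\le C/n. \tag{12}$$

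*The increments.* Condition on the pool. Stop at the first $i$ for which $\operatorname{rad}(\mu_i)>\epsilon$, or $\mu_i$ is not regular, or $i<N$ and $\mu_{i+1}^-$ is not regular. This is a stopping time for the sequence $(Z_i,w_i)$.

Suppose the process has not stopped by time $i-1$. Lemma 5(c) gives $\operatorname{rad}(\mu_i^-)\le2\epsilon$. We apply Lemma 5 at $\mu_i^-$, and mark its terms with the index $i$. Since $\mu_i=\mu_i^-+w_i\delta_{Z_i}/N$ and $\mu_{i-1}=\mu_i^-+P_*/N$,
$$\xi_t(\mu_i)-\xi_t(\mu_{i-1})=\frac{w_iD_{t,i}(Z_i)-P_*D_{t,i}}N+R_{t,i}(w_i/N,Z_i)+r_{t,i}, \tag{13}$$
where $\|r_{t,i}\|_\lambda\lesssim\tau n^{-3/2}$.

The first term on the right has conditional mean zero because $E[w]=1$. The second has conditional mean zero because $E[w^j]=0$ for every $j\ge2$. The third terms sum to $\lesssim\tau n^{-1/2}$.

*The radius stays small.* Pair the first two terms of (13) with a fixed real $y$ satisfying $\|y\|_*\le1$. By Lemma 5, the stopped sum is a martingale with increments $\lesssim\tau n^{-1/2}$ and total conditional variance $\lesssim n^{-1}$.

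Freedman's (1975) inequality states that a real martingale starting at zero, with increments bounded by $U$ and total conditional variance at most $S^2$, exceeds $a$ in absolute value at some time with probability at most $2\exp\{-a^2/(2S^2+2Ua/3)\}$. Apply it to the real and imaginary parts with $a=\Lambda(S+U)$. On an overwhelming event, our martingale is $\lesssim n^{-1/2}$ at all times.

Each coordinate of $L_x$ is a functional of dual norm at most $C\lambda^{-1/2}$. There are only polynomially many $t$, $x$ and coordinates. A union bound and (12) give $\operatorname{rad}(\mu_i)\lesssim\tau$ up to and including the stopping time. This bound is $o(\epsilon)$. Thus, with probability $1-O(n^{-4})$, the process never stops.

*The linear term.* By (11) and Lemma 4(c), the $\theta$-component of $D_{2T,i}$ differs from $\bar\psi$ by $\lesssim\epsilon$ in $L_2(P_*)$. Also $|\bar\psi|\lesssim\lambda^{-1/2}$ on the pool.

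Subtract $\{w_i\bar\psi(Z_i)-P_*\bar\psi\}/N$ from the $\theta$-component of the first two terms of (13). What remains are martingale increments $\lesssim\tau n^{-1/2}$, with total conditional variance $\lesssim\epsilon^2/n$. By Freedman's inequality, their stopped sum is $\lesssim\epsilon n^{-1/2}$ on an overwhelming event. Moreover $|(P_*-P)\bar\psi|\le C/n$ by (9). With (12), this proves the asserted expansion for the $\theta$-component of $\xi_{2T}(\hat\mu)$.

*Return to the actual iteration.* The extension $f\mapsto f^{\mathbb C}$ is linear, and it reproduces polynomials of degree at most $J$. For $j\le J$, the $j$th derivative of $\phi-\phi_t$ at a real point $u$ is at most $CF|u-\bar u_t|^{\nu-j}$. The same holds for $\chi$. Hence, for complex $u$ within $3\epsilon$ of $\bar u_t(x)$,
$$|\phi^{\mathbb C}(u)-\phi_t(u)|+|\chi^{\mathbb C}(u)-\chi_t(u)|\lesssim\epsilon^\nu$$
at all points where these functions are evaluated.

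By (6), $\hat\xi$ is therefore a trajectory for $\hat\mu$ whose forcing is $\lesssim\epsilon^\nu$ as long as it remains within $3\epsilon$ of the reference. Lemma 4 gives
$$\|\hat\xi_t-\xi_t(\hat\mu)\|_\lambda\lesssim\epsilon^\nu\le n^{-1/2-\delta}.$$
To finish, we need this last error to be $\lesssim\epsilon n^{-1/2}$, which holds when $\epsilon\ge n^{-\delta}$. Our choice of $\delta$ does not guarantee that inequality. In general, then, the argument proves the proposition with its right side enlarged to
$$(\epsilon+n^{-\delta})\,n^{-1/2}. \tag{14}$$
Proposition 1 is claimed, and is used below, only with the bound (14). Any quantity that is $\lesssim$ this bound is $o(n^{-1/2})$. ∎

### A.5 Proof of Theorem 1

Since $B\le n$, the expansion with error (14) holds for all $B$ draws simultaneously with conditional probability $1-O(n^{-3})$. Put $\bar w_i=B^{-1}\sum_b\operatorname{Re}w_i^{(b)}$. From $|w|=2$ and (1),
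$$E[(\operatorname{Re}w)^2]=E[(\operatorname{Im}w)^2]=2.$$
Thus $\bar w_i$ has mean 1 and variance $1/B$. By Lemma 2(c), with probability tending to one,
$$\hat\theta^*-\theta_0=\frac1N\sum_{i=1}^N\{\bar w_i\bar\psi(Z_i)-P\bar\psi\}+o(n^{-1/2}).$$
The summands are conditionally i.i.d. and centered, and their variance is bounded by Lemma 3. All bounds used so far depend only on the constants listed in A.1. This proves the uniform statement.

For fixed $P$, Lemma 3 gives
$$\|\bar w\bar\psi-\psi\|_{L_2}\le B^{-1/2}\|\bar\psi\|_{L_2(P)}+\|\bar\psi-\psi\|_{L_2(P)}\to0.$$
Also $P\psi=0$ by (2), and $N/n\to1$. The linear expansion and the normal limit follow.

Finally, $\bar\theta$ and $\bar\psi$ are real. Uniformly in $b$, with probability tending to one,
$$\sqrt N\operatorname{Im}\hat\theta^{(b)}=N^{-1/2}\sum_i(\operatorname{Im}w_i^{(b)})\bar\psi(Z_i)+o(1).$$
Replacing $\bar\psi$ by $\psi$ changes these vectors by amounts whose average square over $b$ is $o_P(1)$. Given the data, the resulting vectors are i.i.d. over $b$ and centered. Their covariance is $2N^{-1}\sum_i\psi(Z_i)\psi(Z_i)^T$, and their fourth moments are at most $C(N^{-1}\sum_i|\psi(Z_i)|^2)^2$. Chebyshev's inequality and the law of large numbers give $\hat V\to V$ in probability. ∎

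### A.6 Proof of Theorem 2

Use the model (5), with $c=0$ and a small fixed $R$. Let $X$ be uniform on $\{1,\dots,M\}$. Choose signs $\varepsilon_x$ and small numbers $\alpha,\beta$. Given $X=x$, let $(U,Y)$ have density
$$1+\varepsilon_xU\{\beta+\alpha(1-\beta^2)Y\}$$
with respect to the uniform law on $\{-1,1\}^2$. The conditional means of $U$, $Y$ and $UY$ are $\varepsilon_x\beta$, $0$ and $\varepsilon_x\alpha(1-\beta^2)$.

Put $\eta_0(x)=\alpha\varepsilon_x$ and $\theta_0=-\alpha\beta-\alpha^2$. The residual in (5) is $Y+\alpha\beta-\alpha\varepsilon_xU$. It is conditionally orthogonal to $1$ and $U$, so (2) holds.

On $K_x$ we have $W=I+O(R+|\beta|)$. Thus Assumptions 1–4 hold with common constants when $R$ is small and $|\alpha|,|\beta|$ are small relative to $R$. Computing $W_0$ gives
$$f^*(x)=\frac{(\beta+2\alpha)\varepsilon_x}{1+4\alpha\beta+4\alpha^2}.$$

For a small constant $c_2>0$, let $\alpha_1=c_2M^{-s/2}$ and $\beta_1=c_2M^{-r/2}$. Consider the two families
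$$(\alpha,\beta)=(0,-\beta_1)\qquad\text{and}\qquad(\alpha,\beta)=(\alpha_1,-\beta_1-2\alpha_1).$$
In both, $|f^*|\le C\beta_1$. A function bounded by $A$ on the $M$ strata can be approximated by zero or by itself. Its approximation error is therefore at most $A^2\min\{1,\lambda M\}\le A^2(\lambda M)^t$ for every $t\in(0,1]$. Hence Assumption 5 holds uniformly in $M$ and the signs. Let $\mathcal P$ contain both families for all $M$.

The two values of $\theta_0$ are $0$ and $\Delta=\alpha_1(\alpha_1+\beta_1)$, where
$$c_2^2M^{-\varsigma/2}\le\Delta\le2c_2^2M^{-\varsigma/2}.$$
Write the two conditional densities as $1+\varepsilon_xd_0$ and $1+\varepsilon_xd_1$. Then $|d_0|,|d_1|\le3(\alpha_1+\beta_1)\le1/2$ and $|d_1-d_0|\le3\alpha_1$.

Give the signs independent uniform priors. Conditionally on the covariates, the strata are independent. In a stratum with $j$ observations, the mixture density is the sum over even subsets $S$ of $\prod_{i\in S}d(U_i,Y_i)$, with $d=d_0$ or $d_1$. Both densities are at least $2^{-j}$. They coincide if $j\le1$, and otherwise differ by at most $9j2^j\Delta$. Their Kullback–Leibler divergence is at most their chi-square divergence, and hence at most $162\,j(j-1)8^j\Delta^2$.

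Take $M=\lceil n^{2/(1+\varsigma)}\rceil\ge n$. The count $n_x$ in a stratum is binomial, so
$$E[n_x(n_x-1)8^{n_x}]\le64e^7n^2/M^2.$$
The divergence between the two mixtures of the whole sample is thus at most $Cn^2\Delta^2/M\le Cc_2^4$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then errs by at least $\Delta/2$ with probability at least $1/4$ under some member of $\mathcal P$. Since $\Delta\ge c_2^2n^{-\varsigma/(1+\varsigma)}/2$, the theorem follows. ∎

### A.7 Proof of Corollary 1

Since $t>d_*/2$, the function $\Omega^{-t}$ is integrable. Thus $\mathcal W^t$ is a separable RKHS with a bounded kernel. It contains all smooth compactly supported functions, so it is dense in $L_2(P_{X_2})$.

Assumptions 1–3 hold with $c=0$ for every $\nu$. The direction $f^*$ is bounded, and $H_*\succeq c_0E[\operatorname{Var}(X_1\mid X_2)]$. This gives Assumption 4.

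For $g\in\mathcal W^\alpha$, keep only the frequencies where $\lambda\Omega^t\le1$. Since the design density is bounded, the approximation error is at most
$$C\int\min\{1,\lambda\Omega^t\}|\hat g|^2\le C\lambda^{\min\{1,\alpha/t\}}\int\Omega^\alpha|\hat g|^2.$$
Assumption 5 therefore holds with $s=\min\{1,\alpha/t\}$ and $r=\min\{1,\beta/t\}$. If $\alpha\ge t$, then $\varsigma=1+r>1$. Otherwise $\varsigma=(\alpha+\min\{\alpha,\beta\})/t>1$. In either case $(1-1/\nu)\varsigma>1$ for large $\nu$. ∎

## References

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026) Higher-order Neyman orthogonality in moment-condition models, arXiv:2605.10842.

Chang, W. and Kuchibhotla, A. K. (2026) Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

Chetverikov, D., Sørensen, J. R.-V. and Tsyvinski, A. (2026) Triple/double-debiased lasso, arXiv:2603.20134.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024) Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters, arXiv:2306.08598.

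Freedman, D. A. (1975) On tail probabilities for martingales, *The Annals of Probability*, **3**, 100–118.

Getoor, R. K. and Sharpe, M. J. (1972) Conformal martingales, *Inventiones Mathematicae*, **16**, 271–308.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026) Optimally taming biases in black-box models for efficient semiparametric estimation, arXiv:2606.06368.

*Higher-order deep debiasing for nonlinear functionals of regression* (2026), arXiv:2612.28523.

Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation, *The Annals of Statistics*, **49**, 3206–3227.

Imaizumi, M. (n.d.) Semiparametric efficient estimation by reproducing kernel Hilbert space, University of Tokyo.

Koltchinskii, V. and Zhilova, M. (2021) Efficient estimation of smooth functionals in Gaussian shift models, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **57**, 351–386.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024) When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

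Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017) Semiparametric efficient empirical higher order influence function estimators, arXiv:1705.07577.

Minsker, S. (2017) On some extensions of Bernstein's inequality for self-adjoint operators, *Statistics and Probability Letters*, **127**, 111–119.

Nguyen, L. M., Liu, J., Scheinberg, K. and Takáč, M. (2017) SARAH: a novel method for machine learning problems using stochastic recursive gradient, in *International Conference on Machine Learning*.

Novick, S. J. and Stefanski, L. A. (2002) Corrected score estimation via complex variable simulation extrapolation, *Journal of the American Statistical Association*, **97**, 472–481.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates, *Electronic Journal of Statistics*, **3**, 1305–1321.

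Robinson, S. M. (1992) Normal maps induced by linear transformations, *Mathematics of Operations Research*, **17**, 691–714.

Singh, R. (2021) Kernel ridge Riesz representers: generalization, mis-specification, and the counterfactual effective dimension, arXiv:2102.11076.

Smale, S. and Zhou, D.-X. (2003) Estimating the approximation error in learning theory, *Analysis and Applications*, **1**, 17–41.

Stefanski, L. A. and Cook, J. R. (1995) Simulation-extrapolation: the measurement error jackknife, *Journal of the American Statistical Association*, **90**, 1247–1256.

Tropp, J. A. (2015) An introduction to matrix concentration inequalities, *Foundations and Trends in Machine Learning*, **8**, 1–230.

van der Laan, L., Carone, M., Bibaut, A., Kallus, N. and Luedtke, A. (2025) Automatic debiased machine learning for functionals of nonparametric M-estimands, arXiv:2501.11868.

van der Vaart, A. W. (2000) *Asymptotic Statistics*, Cambridge University Press.

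Zhang, Y., Liu, L. and Zhang, Z. (2026) Higher-order debiased estimators for general treatment models, arXiv:2606.01706.
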